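# Instance-Optimal Black-Box Inference from Median Unbiased Estimators at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** HulC and its generalization GHulC turn a median unbiased estimator into a confidence interval, using only the values of the estimator on subsamples. We determine the best that any such black-box method can do with i.i.d. data at small miscoverage $\alpha$, separately for every estimator and every distribution. When median unbiasedness is assumed at one batch size, we construct an interval with finite sample coverage that is essentially the smallest possible. For $\alpha\le\alpha_0(\varepsilon)$, with probability at least $1-\varepsilon$, it lies inside the interval that any given valid black-box method computes from a fraction $1-\varepsilon$ of the data. The threshold $\alpha_0(\varepsilon)$ does not depend on the estimator, the distribution, the batch size or the sample size, and no rate of convergence or limit law is assumed. For a bounded number of batch sizes, the analogous statement holds for each parameter value separately. The construction is not computationally efficient.

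## 1 Introduction

The sign test gives a confidence interval for a median without any assumption on the distribution. Kuchibhotla et al. (2024) made this into a general method of inference, HulC. It splits $N$ observations into about $\log_2(2/\alpha)$ batches, computes a median unbiased estimator on each, and reports the range. Paul and Kuchibhotla (2024) introduced GHulC, which uses any larger number $B$ of batches and reports two central order statistics. For asymptotically normal estimators and slowly diverging $B$, GHulC is $\sqrt{\pi/2}$ times as wide as the Wald interval.

These methods are most useful where the Wald interval is unavailable, and there it has not been clear what to compare them with. For example, the width of GHulC grows like $\sqrt B$ for a typical estimator with rate $1/N$. This could be a defect of the method, or it could be the cost of assuming so little. Kuchibhotla et al. (2023, Section 4) asked for a useful notion of optimality for converting median unbiased estimators into confidence intervals, and for constructions that attain it. We answer this question for black-box methods at high confidence.

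Let $W_1,\dots,W_N$ be i.i.d. from $P$ on a standard Borel space $\mathcal X$. Let $\widehat\theta_n=\mathcal A(W_1,\dots,W_n)$ for a measurable real-valued estimation procedure $\mathcal A$. We call $(\mathcal X,P,\mathcal A)$ a *problem*. Fix a finite set $\mathcal M$ of batch sizes and numbers $b_n\in[1/2,1]$. A number $\theta_0$ is a *target* if
$$P^n(\widehat\theta_n<\theta_0)\le b_n\quad\text{and}\quad P^n(\widehat\theta_n>\theta_0)\le b_n\qquad\text{for all }n\in\mathcal M.\tag{1}$$
In other words, the median bias at size $n$ is at most $b_n-1/2$.

A *black-box method* is a possibly randomized rule that maps the values of $\mathcal A$ on all tuples of distinct observations to a subset of $\mathbb R$. It is *valid* if it covers every target of every problem with probability at least $1-\alpha$. HulC and GHulC with batches of size $m$ are valid for $\mathcal M=\{m\}$ and $b_m=1/2$.

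Call a measurable function $w:\mathcal X\to(0,\infty)$ *feasible* for $\theta$ if $Pw\le1$ and (1) holds with $(wP,\theta)$ in place of $(P,\theta_0)$. Define
$$I(\theta):=\inf\{-P\log w:\ w\text{ is feasible for }\theta\}.\tag{2}$$
Our main finding is that the best attainable confidence set is, to first order as $\alpha\to0$,
$$\{\theta:\ N\,I(\theta)\le\log(1/\alpha)\}.\tag{3}$$
Our contributions are the following.

1. For small $\alpha$, every valid black-box method retains with high probability each point slightly inside (3) (Theorem 1).
2. For small $\alpha$ and a bounded number of batch sizes, one valid method discards with high probability each point slightly outside (3). It does so in every problem (Theorem 2).
3. For one batch size and small $\alpha$, this method gives an interval that lies with high probability inside any valid black-box interval computed from slightly fewer observations. At an arbitrary level, a version of this holds at the cost of a constant factor in sample size (Theorem 3).
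4. For one batch size and zero median bias, we evaluate $I(\theta)$ through a Hájek projection (Theorem 4). The $\sqrt B$ loss of GHulC turns out to be unavoidable for a uniform endpoint and removable for a squared mean at zero.

**Organization.** Section 2 gives the lower bound, the construction and its optimality. Section 3 studies the optimal width, and Section 4 discusses open questions. The appendix reviews earlier work and contains the proofs. We write $Pf=\int f\,dP$, use $wP$ for the measure with density $w$, and put
$$t=\log(1/\alpha),\qquad \tau=t/N.$$

## 2 Optimal Confidence Sets

We begin with the lower bound, which is proved in Section S.3.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that every valid black-box method $\widehat{\mathrm{CI}}$ satisfies, in every problem,*
$$\mathbb P(\theta\notin\widehat{\mathrm{CI}})\le C_\varepsilon/t\qquad\text{whenever } N I(\theta)\le(1-\varepsilon)t.$$

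The construction below is a form of empirical likelihood. It retains $\theta$ if the observations can be reweighted, at a likelihood cost of about $\alpha$, so that $\theta$ looks like a target.

> **Algorithm 1.** *Input:* the data, $\mathcal A$, a set $\mathcal M$ of at most $K$ sizes, the bounds $b_n$, the level $\alpha$, and $\varepsilon\in(0,1)$.
>
> 1. If $N<t$, return $\mathbb R$. Otherwise put $\gamma=\varepsilon/4$, $L=\log t$ and $p=t^{-3/4}$. Let $r$ be the least positive integer with $\binom{r+2K}{2K}(2/3)^{r-2K}\le1/4$.
> 2. Call $w\in[1/L,L]^N$ *admissible* if $\prod_iw_i\ge\alpha^{1+\gamma}$ and its average satisfies $\bar w\le e^{\gamma\tau}$.
> 3. Given $w$, draw disjoint batches $S_1,\dots,S_r$. Independently over $i$, index $i$ joins each batch with probability $pw_i$, and joins none with probability $1-rpw_i$.
> 4. Let $U_n^-(S,\theta)$ and $U_n^+(S,\theta)$ be the fractions of $n$-tuples of distinct indices in $S$ whose estimate is strictly below and strictly above $\theta$. Set both to $1$ if $|S|<n$. The batches *support* $\theta$ if there is a probability vector $\lambda$ such that
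> $$\bar w^{\,n}\sum_{k=1}^r\lambda_k\,U_n^{\pm}(S_k,\theta)\le b_ne^{\gamma\tau n}$$
> for both signs and all $n\in\mathcal M$ with $n\le1/(\gamma\tau)$.
> 5. Return the set $\widehat{\mathrm{CI}}^{\,\star}$ of all $\theta$ that, for some admissible $w$, are supported with probability at least $1/2$ over the draw in Step 3.

The algorithm is well defined for large $t$, and its output is not randomized.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ and $K\ge1$ there is $\alpha_0(\varepsilon,K)>0$ such that the following hold for all $\alpha\le\alpha_0$, all $N$, all $\mathcal M$ with at most $K$ elements, all bounds $b_n$, and all problems.*

1. *Every target $\theta_0$ satisfies $\mathbb P(\theta_0\in\widehat{\mathrm{CI}}^{\,\star})\ge1-\alpha$.*
2. *If $NI(\theta)\ge(1+\varepsilon)t$, then $\mathbb P(\theta\in\widehat{\mathrm{CI}}^{\,\star})\le1/t$.*
3. *If $\mathcal M=\{m\}$, then $\Theta=\{\theta:NI(\theta)<(1+\varepsilon)t\}$ is an interval and $\mathbb P(\widehat{\mathrm{CI}}^{\,\star}\subseteq\Theta)\ge1-2/t$.*

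**Outline of the proof.** For part 1, suppose that the miscoverage event has probability above $\alpha$, and condition on it. Successive likelihood ratios give admissible weights that undo the conditioning. The batches then resemble i.i.d. samples from $P$ and support $\theta_0$, which is a contradiction.

For part 2 we must show that the search over $N$ weights cannot overfit. We reveal a small fraction of the data, together with noisy versions of their weights. Given this information, the weighted batches are nearly i.i.d. from a single distribution. A small correction of that distribution is feasible in (2). Part 3 follows by monotonicity. The details are in Section S.4.

Together, the two theorems compare Algorithm 1 with every competitor directly. The proof is in Section S.5.

**Theorem 3.** *After decreasing $\alpha_0(\varepsilon,K)$ if necessary, the following hold in every problem. Let $\widehat{\mathrm{CI}}$ be any valid black-box method, for the same $\mathcal M$, $b_n$ and $\alpha$, that uses the first $N'$ observations.*

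1. *If $\alpha\le\alpha_0$ and $N'\le(1-\varepsilon)N$, then $\mathbb P(\theta\in\widehat{\mathrm{CI}}^{\,\star}\setminus\widehat{\mathrm{CI}})\le\varepsilon$ for every $\theta\in\mathbb R$.*
2. *If in addition $K=1$ and $\widehat{\mathrm{CI}}$ is always an interval, then*
$$\mathbb P\big(\operatorname{conv}\widehat{\mathrm{CI}}^{\,\star}\subseteq\widehat{\mathrm{CI}}\big)\ge1-\varepsilon.$$
3. *Let $K=1$, let $\widehat{\mathrm{CI}}$ be an interval, and let $\alpha\in(0,1)$ be arbitrary. Run Algorithm 1 at level $\min\{\alpha,\alpha_0\}$. There is $c(\varepsilon)>0$ such that, for $N'\le c(\varepsilon)N$, the inclusion in part 2 has probability at least $1-2\alpha-\varepsilon$.*

**Remark 1 (Missing mass).** The mass $1-Pw$ in (2) represents observations that did not occur in the sample. A black-box method cannot know how $\mathcal A$ treats them. For $\mathcal M=\{m\}$, the constant weight $2^{-1/m}$ shows that $I\le(\log2)/m$ everywhere. By Theorem 1, no use of overlapping subsamples can reduce to first order the $m\log_2(2/\alpha)$ observations that HulC needs.

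**Remark 2 (Dependence on $K$).** The threshold in Theorem 2 must depend on $K$, whatever method is used. Take $\mathcal M=\{1,\dots,K\}$, $b_n=1/2$ and $\mathcal X=\{-1,1\}^K$, and let $\widehat\theta_n$ be the $n$-th coordinate of $W_1$. Zero is a target under the uniform law $P_0$. Let $P_k$ change coordinate $k$ so that it equals $-1$ with probability $1/2+\sqrt\tau$.

Under $P_k$, Theorem 4 below gives $\sqrt\tau\le\sqrt{I(0)/2}+4kI(0)$, so $\liminf_NNI(0)\ge2t$. However, the $\chi^2$ divergence of $K^{-1}\sum_kP_k^N$ from $P_0^N$ is at most $e^{4t}/K$. For large $K$, every valid method therefore retains zero with probability at least $1-2\alpha$ under some $P_k$.

## 3 Width Analysis

In this section $\mathcal M=\{m\}$, $b_m=1/2$ and $B=N/m$. Fix $\theta$, and let $h$ be the average of $\mathbf 1\{\widehat\theta_m<\theta\}$ over all orderings of $W_1,\dots,W_m$. Put
$$\delta=\mathbb Eh-\tfrac12,\qquad g(x)=\mathbb E[h\mid W_1=x]-\mathbb Eh,\qquad \sigma^2=m\,Pg^2 .$$
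Thus $\sigma^2\le1/4$ is the variance of the Hájek projection of $h$. The following result is proved in Section S.6. Its mirror image applies below the median.

**Theorem 4.** *Suppose that $\delta>0$, and write $\iota=mI(\theta)$. Then*
$$\max\{\iota/2,\ \sigma\sqrt{2\iota}-3\iota\}\ \le\ \delta\ \le\ \sigma\sqrt{2\iota}+4\iota .$$

The boundary of (3) corresponds to $\iota=t/B$. There, $\delta$ is within universal constant factors of $\sigma\sqrt{t/B}+t/B$. It equals $(1+o(1))\,\sigma\sqrt{2t/B}$ when $t/B=o(\sigma^2)$.

For $1\ll t\ll B$, the ranks used by GHulC correspond to $\delta\sim\frac12\sqrt{2t/B}$ (Paul and Kuchibhotla, 2024, Theorem 1). So GHulC behaves in every problem as if $\sigma$ took its largest possible value.

In the examples, we describe the half-width of (3) by first letting $m\to\infty$ and then $t/B\to0$.

### 3.1 Width analysis under standard assumptions

Suppose that $\sqrt m(\widehat\theta_m-\theta_0)=Z_m+o_P(1)$, where $Z_m=m^{-1/2}\sum_{i\le m}\phi(W_i)$, $P\phi=0$ and $P\phi^2=1$. Let $Z$ be standard normal.

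If $f$ is bounded with a bounded continuous derivative, dominated convergence shows that the Hájek projection of $f(Z_m)$ has standard deviation tending to $|\mathbb Ef'(Z)|=|\mathbb EZf(Z)|$. Projection is an $L^2$ contraction, so the last formula extends to indicators of intervals.

At $\theta=\theta_0+x/\sqrt m$ we obtain $\delta\to\Phi(x)-1/2$ and $\sigma\to\Phi'(x)$. By Theorem 4 the optimal half-width is asymptotic to $\sqrt{2t/N}$, which is the Wald half-width as $\alpha\to0$.

### 3.2 Width analysis under non-standard assumptions

The next two estimators both converge at rate $1/m$, and for both GHulC has half-width of order $\sqrt{tB}/N$. Their optimal widths are of different orders.

*Uniform endpoint.* Let $P$ be uniform on $(0,1)$, and let $\widehat\theta_m=2^{1/m}\max_{i\le m}W_i$. At $\theta=1+x/m$ with $|x|<\log2$, direct calculation gives $\mathbb Eh\to G=e^x/2$ and $\sigma^2\to G^2\log(1/G)$. The optimal half-width is asymptotic to $\sqrt{2tB\log2}/N$. No black-box method that relies only on size $m$ avoids the factor $\sqrt B$.

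*Squared mean at zero.* Let $P$ be standard normal, and let $\widehat\theta_m=\overline W_m^{\,2}-c/m$, where $c$ is the median of $\chi^2_1$. At $\theta=x/m$, the function $h$ is the indicator of a symmetric interval for $\sqrt m\,\overline W_m$, so $\sigma\to0$. In the limit, Theorem 4 gives $\iota/2\le\delta\le4\iota$. The optimal half-width has order $t/N$, and GHulC loses an unbounded factor of order $\sqrt{B/t}$.

Algorithm 1 attains the benchmark in all three cases, in the sense of Theorem 2, without being told which case applies.

## 4 Conclusions and Future Directions

For i.i.d. data and a bounded number of batch sizes, $I(\theta)$ determines to first order as $\alpha\to0$ what a black-box method can infer from bounds on the median bias. A single method attains this limit in all problems.

Algorithm 1 is not meant for practical use. It enumerates subsamples and searches over a nonconvex set, and the value of $\alpha_0$ implicit in the proof is far below conventional levels. It remains open whether the benchmark can be attained efficiently, and how fast $K$ may grow as $\alpha\to0$.

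# Appendix

## S.1 Literature Review

The width results of Kuchibhotla et al. (2024) and Paul and Kuchibhotla (2024) concern particular methods based on disjoint batches. For point estimation of a mean, Minsker (2022) showed that overlapping batches remove the factor $\pi/2$ from the variance of the median of means. The projection calculation in Section 3.1 is a version of his.

The closest precedents for Theorem 2 are the large deviation optimality results of Hoeffding (1965) and Zeitouni and Gutman (1991), and that of Kitamura (2001) for the empirical likelihood of Owen (1988). Shekhar and Ramdas (2023) use a divergence projection like (2) to bound the width of intervals for a bounded mean. Eichelsbacher and Löwe (1995) prove a large deviation principle for U-statistics with a fixed kernel. Here the constraints are nonconvex, their kernels are arbitrary, and their order may be as large as $N/t$. The approximation must also hold relative to $t/N$, which can be arbitrarily small.

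Several of our tools are borrowed:

- Theorem 1 combines the strong converse to Stein's lemma with the contamination idea of Bahadur and Savage (1956).
- Conditioning on the error event follows Csiszár (1984), and our sequential coupling is in the style of Marton (1996).
- Lemma 1 is a multivariate HulC argument, proved by counting vertices as in Calafiore and Campi (2006).
- Lemma 2 is a form of the conditioning lemma of Raghavendra and Tan (2012) and Gavalakis and Kontoyiannis (2021).
- The passage from a crude test to an estimate of the distance to the null has an analogue for graphs in Fischer and Newman (2007).

## S.2 Auxiliary Results

Put $\psi(x)=x-1-\log x$. We use the elementary relations
$$\psi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad \psi(xy)=\psi(x)+\psi(y)+(x-1)(y-1).\tag{E.1}$$
For events $A_j\subseteq\mathcal X^{n_j}$, $1\le j\le J$, let $U_j(S)$ be the fraction of $n_j$-tuples of distinct members of a sample $S$ that belong to $A_j$.

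**Lemma 1.** *Let $S_1,\dots,S_r$ be independent i.i.d. samples from $P$, each of size at least $\ell/2\ge\max_jn_j$. With probability at least $1-\binom{r+J}{J}(2/3)^{r-J}$, there is a probability vector $\lambda$ with*
$$\sum_k\lambda_kU_j(S_k)\le P^{n_j}(A_j)+30n_j/\ell\qquad\text{for all }j.$$

*Proof.* Let $V_k\in\mathbb R^J$ have coordinates $(\ell/n_j)\{U_j(S_k)-P^{n_j}(A_j)\}$. In the decomposition of Hoeffding (1948), the terms of $U_j(S_k)$ of order at least two have total variance at most $(n_j/|S_k|)^2/4$. For a fixed probability vector $\mu\in\mathbb R^J$, we can therefore write
$$\mu^\top V_k=\frac{\ell}{|S_k|}(T+R).$$
Here $T$ is a sum of independent centered variables bounded by one, and $\mathbb ER^2\le1/4$.

We have $\mathbb P(T>13)\le0.6$. This follows from Chebyshev's inequality if $\operatorname{Var}T\le100$, and from the Berry–Esseen inequality otherwise. Also $\mathbb P(R>2)\le1/16$. Hence $\mathbb P(\mu^\top V_k>30)\le2/3$.

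If the required $\lambda$ does not exist, the minimax theorem shows that the linear program
$$\max\Big\{v:\ \mu\ge0,\ \sum_j\mu_j=1,\ v\le\mu^\top V_k\text{ for all }k\Big\}$$
has value above $30$. An optimal vertex is determined by the equality constraint and $J$ of the $r+J$ inequalities. Each choice of inequalities gives at most one candidate $\mu$, which depends on at most $J$ of the vectors $V_k$. The remaining vectors are independent of this candidate and must all satisfy $\mu^\top V_k>30$. A union bound completes the proof. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be exchangeable, and suppose that their joint law has divergence at most $D$ from $\nu^N$. Let $M,T$ be positive integers with $MT\le N/2$. Write $\pi_k$ for the conditional law of $Z_{k+1}$ given $Z_1,\dots,Z_k$. For some $k\le MT$, the law of any $M$ coordinates is within total variation distance $\sqrt{MD/(NT)}$ of the mixture $\mathbb E\pi_k^M$.*

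*Proof.* Put $d_k=\mathbb E\,\mathrm{KL}(\pi_k\|\nu)$. By exchangeability, $(\pi_k)$ is a martingale, so
$$d_{k+i}-d_k=\mathbb E\,\mathrm{KL}(\pi_{k+i}\|\pi_k)\ge0.$$
The chain rule gives $\sum_{k<N}d_k\le D$, and hence $d_{MT}\le2D/N$. Some $k\in\{0,M,\dots,(T-1)M\}$ therefore has $d_{k+M}-d_k\le2D/(NT)$.

The conditional law of $Z_{k+1},\dots,Z_{k+M}$ given $Z_1,\dots,Z_k$ has expected divergence $\sum_{i<M}(d_{k+i}-d_k)\le2MD/(NT)$ from $\pi_k^M$. Now apply Pinsker's and Jensen's inequalities. ∎

**Lemma 3.** *Let $R$ be an exchangeable law on $\mathcal X^q$ with density at most $D$ relative to $Q^q$. Let $R_n$ be its marginal on $n$ coordinates, and write $R_1=(1+f)Q$. Then $Qf^2\le D/q$, and for all $n\le q$ and all events $A$,*
$$|R_n(A)-R_1^n(A)|\le C_D\,n/q .$$

*Proof.* The density has squared $L^2$ norm at most $D$. The first-order part of its Hoeffding decomposition is $\sum_{i\le q}f(x_i)$, so $qQf^2\le D$.

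Passing to $n$ coordinates multiplies the squared norm of the part of order $i$ by $\binom ni/\binom qi\le(n/q)^i$. Thus the density of $R_n$ is within $\sqrt D\,n/q$ of $1+\sum_{i\le n}f(x_i)$ in $L^2(Q^n)$. The squared distance from this function to $\prod_{i\le n}(1+f(x_i))$ is
$$(1+Qf^2)^n-1-nQf^2\le e^D(Dn/q)^2.$$
The triangle inequality completes the proof. ∎

**Lemma 4.** *Let $\mathcal M=\{m\}$, and let $\theta_0$ be a median of $\widehat\theta_m$. For $\theta\ge\theta_0$, the value of $I(\theta)$ is unchanged if the constraint on $\{\widehat\theta_m>\theta\}$ is dropped. The symmetric statement holds for $\theta\le\theta_0$. In particular, $I(\theta_0)=0$ and $I$ is nondecreasing as $\theta$ moves away from $\theta_0$.*

*Proof.* Let $\theta\ge\theta_0$ and $A=\{\widehat\theta_m<\theta\}$. If $P^m(A)\le b_m$, then $w\equiv1$ is feasible and both infima vanish.

Otherwise, take any $w>0$ with $Pw\le1$ and $(wP)^m(A)\le b_m$. By continuity, some convex combination $w'$ of $1$ and $w$ has $(w'P)^m(A)=b_m$. Then $(w'P)^m(A^c)\le1-b_m\le b_m$, so $w'$ is feasible. Since $-P\log w\ge0$, convexity gives $-P\log w'\le-P\log w$. ∎

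## S.3 Proof of Theorem 1

Choose a feasible $w$ with $-P\log w\le(1-3\varepsilon/4)\tau$. Since $Pw\le1$, we have $P\psi(w)\le\tau$.

We first bound the weights away from zero. Put $\eta=\varepsilon/8$ and $w_1=\max\{w,\eta\}$. Because $\psi(\eta)\ge1$, we have $P(w_1-w)\le\eta P(w<\eta)\le\eta\tau$. If $(wP)^n(A)\le b$ with $b\ge1/2$, then
$$(w_1P)^n(A)\le b+(1+\eta\tau)^n-1\le be^{2\eta\tau n}.$$
Hence $w_2=e^{-2\eta\tau}w_1$ is feasible, and $-P\log w_2\le(1-\varepsilon/2)\tau$.

The ratio $(\log x)^2/\psi(x)$ is bounded on $[\eta,\infty)$, so $\operatorname{Var}_P(\log w_2)\le C\tau$, with $C$ depending only on $\varepsilon$. By Chebyshev's inequality,
$$\mathbb P\Big(\prod_iw_2(W_i)<e^{-(1-\varepsilon/4)t}\Big)\le\frac{16C}{\varepsilon^2t}.$$

Add a point $*$ to $\mathcal X$, and let $\mathcal A$ return $\theta$ on every tuple containing $*$. Then $\theta$ is a target under
$$Q=w_2P+(1-Pw_2)\delta_* .\tag{E.2}$$
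On samples without $*$, a black-box method receives the same input in both problems. Validity under $Q$ therefore gives
$$e^{-t}\ge\mathbb E_P\Big[\mathbf 1\{\theta\notin\widehat{\mathrm{CI}}\}\prod_iw_2(W_i)\Big].$$
It follows that $\mathbb P(\theta\notin\widehat{\mathrm{CI}})\le e^{-\varepsilon t/4}+16C/(\varepsilon^2t)$. ∎

## S.4 Proof of Theorem 2

We prove a more general statement about tests. Take $J\le2K$ events $A_j\subseteq\mathcal X^{n_j}$ and bounds $b_j\in[1/2,1]$. Define $I$ as in (2), with the constraints $(wP)^{n_j}(A_j)\le b_j$.

Call $j$ *short* if $n_j\le1/(\gamma\tau)$. The test *accepts* if, for some admissible $w$, the following holds with probability at least $1/2$ over the batches: there is a probability vector $\lambda$ with
$$\bar w^{\,n_j}\sum_k\lambda_kU_j(S_k)\le b_je^{\gamma\tau n_j}\qquad\text{for all short }j.\tag{E.3}$$
The test depends on the data through finitely many indicators. It is therefore measurable, and witnesses $w$ and $\lambda$ can be chosen measurably.

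**Proposition 1.** *There is $t_0(\varepsilon,K)$ such that the following hold whenever $N\ge t\ge t_0$.*

*(a) If $P^{n_j}(A_j)\le b_j$ for all $j$, the test rejects with probability at most $e^{-t}$.*

*(b) If the test accepts with probability at least $1/t$, then $I<(1+\varepsilon)\tau$.*

All asymptotic notation below refers to $t\to\infty$, and is uniform in everything except $\varepsilon$ and $K$. Put $\ell=pN$. Then
$$\tau\le1,\qquad \ell\ge t^{1/4},\qquad 1/\ell=\tau t^{-1/4},\qquad n_j=o(\ell)\ \text{ for short }j.$$
For admissible weights, the arithmetic-geometric mean inequality gives
$$1/4<e^{-(1+\gamma)\tau}\le\bar w\le e^{\gamma\tau}<2.\tag{E.4}$$

### Proof of (a)

Suppose that the rejection event $E$ has $P^N(E)>e^{-t}$. Let $X=(X_1,\dots,X_N)$ have law $P^N(\cdot\mid E)$. We shall find a realization of $X$ that is accepted.

*Step 1: the weights.* Let $f_i$ be the conditional density of $X_i$ relative to $P$, given $X_1,\dots,X_{i-1}$. With $\varphi(x)=x\log x-x+1$, we have
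$$\prod_if_i(X_i)=\frac1{P^N(E)}\le e^t,\qquad \mathbb E\sum_iP\varphi(f_i)\le t.\tag{E.5}$$
Let $u_i$ be $1/f_i$ clipped to $[1/L,L]$, and put
$$w_i=u_i(X_i),\qquad a_i=P(1-f_iu_i)_+,\qquad e_i=P(f_iu_i-1)_+ .$$
Write $\mathbb E_i$ for expectation given $X_1,\dots,X_{i-1}$. Then $\mathbb E_iw_i=1-a_i+e_i$.

For large $L$, we have $\varphi\ge1/2$ on $[0,1/L]$ and $\varphi(x)\ge x$ on $[L,\infty)$. Also $f_i\psi(u_i)\le\varphi(f_i)$. Together with (E.1), these facts give
$$a_i\le2P\varphi(f_i),\qquad e_i\le\frac{P\varphi(f_i)}L,$$
$$\mathbb E_i(w_i-1)^2\le2L\,P\varphi(f_i),\qquad \mathbb E_i\log_+\frac1{Lf_i(X_i)}\le\frac{2P\varphi(f_i)}L.$$
Moreover,
$$-\log w_i\le\log f_i(X_i)+\log_+\frac1{Lf_i(X_i)}.$$
Put $a=\sum_ia_i$. From (E.5), Markov's inequality and the orthogonality of martingale differences, we obtain
$$a=O_P(t),\qquad \sum_iw_i=N-a+o_P(t),\qquad -\sum_i\log w_i\le t+o_P(t).\tag{E.6}$$
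Thus $w$ is admissible with probability $1-o(1)$.

*Step 2: a coupling.* Given $X$, draw $S_1,\dots,S_r$ with these weights. We build ideal batches $S_1',\dots,S_r'$ alongside them, one index at a time and with fresh randomness.

- If $i$ joins $S_k$, copy $X_i$ into $S_k'$ with probability $\min\{1,1/(f_iu_i)(X_i)\}$. A point that is not copied is called *surplus*.
- If $i$ joins no batch, possibly add one *new* point to one ideal batch. Do this so that, given the first $i-1$ steps, the new point of each batch has sub-probability law $p(1-f_iu_i)_+P$. This is possible because $1-rpL\ge rp$.

Given the past, step $i$ contributes to $S_k'$ according to
$$p\min\{f_iu_i,1\}P+p(1-f_iu_i)_+P=pP.$$
The contributions of the steps are therefore i.i.d. Given their sizes, the ideal batches are independent samples from $P$, and $|S_k'|=\ell(1+o_P(1))$. By Lemma 1, with probability at least $3/4-o(1)$, there is $\lambda$ with
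$$\sum_k\lambda_kU_j(S_k')\le b_j+30n_j/\ell\qquad\text{for all short }j.\tag{E.7}$$

*Step 3: comparison.* The expected number of surplus points is at most $rpt/L=o(\ell\tau)$. By (E.6), the number of new points in $S_k'$ is
$$F_k=pa+O_P(\sqrt{pt})=\ell\{1-\bar w+o_P(\tau)\},$$
and $1-\bar w=O_P(\tau)$.

Let $C_k$ consist of the copied points. By (E.4), $|C_k|\ge\ell/5$ with probability $1-o(1)$. On that event, counting the tuples that lie in $C_k$ gives, for short $j$,
$$U_j(S_k')\ge\Big(1-\frac{F_k}{|S_k'|-n_j}\Big)^{n_j}U_j(C_k)=\bar w^{\,n_j}e^{n_jo_P(\tau)}U_j(C_k),$$
$$U_j(S_k)\le U_j(C_k)+n_jo_P(\tau).$$
For admissible weights and short $j$, we have $\bar w^{\,n_j}\le e$. Since $b_j\ge1/2$, (E.7) now yields
$$\bar w^{\,n_j}\sum_k\lambda_kU_j(S_k)\le b_je^{n_jo_P(\tau)}.$$
Hence, with probability at least $3/4-o(1)$, $w$ is admissible and (E.3) holds. For some realization $X\in E$, the weights are then admissible and (E.3) has conditional probability above $1/2$. This contradicts the definition of $E$. ∎

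### Proof of (b)

*Step 1: an exchangeable representation.* Choose witnessing weights on the acceptance event. By (E.4), the range of $\log\bar w$ splits into at most $2t$ cells of length at most $1/N$. There are therefore a number $z\in(1/4,e^{\gamma\tau}]$ and an event $E$, with $P^N(E)\ge t^{-3}$, on which the test accepts and $z\le\bar w\le ze^{1/N}$.

On $E$, put $v_i=w_i/\bar w\in[1/(2L),4L]$. Then
$$\sum_i\psi(v_i)=N\log\bar w-\sum_i\log w_i\le s:=(1+\gamma)t+N\log z+1\le2t.\tag{E.8}$$
Draw $X$ from $P^N(\cdot\mid E)$ and randomly permute the pairs $(X_i,v_i)$. Given these pairs, draw independent Bernoulli variables $Y_i$ with means $v_i/(4L)$. The variables $Z_i=(X_i,Y_i)$ are exchangeable.

Let $\nu=P\otimes\mathrm{Ber}(1/(4L))$. By (E.1),
$$\mathrm{KL}\big(\mathrm{Ber}(v_i/(4L))\,\|\,\mathrm{Ber}(1/(4L))\big)\le\frac{(v_i-1)^2}{4L-1}\le3\psi(v_i).$$
The chain rule and convexity give, for every $k\le N$,
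$$\mathrm{KL}\big(\mathrm{Law}(Z_1,\dots,Z_k,X_{k+1},\dots,X_N)\,\big\|\,\nu^k\otimes P^{N-k}\big)\le3\log t+6k\tau.\tag{E.9}$$

Now form batches in a second way. Independently of $Z$, offer each index to at most one batch, choosing each batch with probability $4Lpz$. Include an offered index if $Y_i=1$. The inclusion probabilities are $pzv_i$, so this draw is within total variation distance $rpN(\bar w-z)\le2rp$ of the original draw.

Let $H$ be the event that all batches have at least $\ell/5$ members and that, for some probability vector $\lambda$,
$$\sum_k\lambda_kU_j(S_k)\le\beta_j:=b_je^{\gamma\tau n_j}z^{-n_j}\qquad\text{for all short }j.$$
Then $\mathbb P(H)\ge1/2-o(1)$.

*Step 2: reduction to one distribution.* With probability $1-o(1)$, at most $M=\lceil16rL\ell\rceil$ indices are offered. Apply Lemma 2 with $T=\lceil\sqrt t\rceil$ and $D=O(t)$, as provided by (E.9). It gives $k=O(NLt^{-1/4})$ such that replacing the offered $Z_i$ by i.i.d. draws from the random law $\pi=\pi_k$ changes $\mathbb P(H)$ by $o(1)$.

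Let $\widetilde P$ be the $X$-marginal of $\pi$, and put
$$u(x)=4L\,\pi(Y=1\mid X=x)=\mathbb E[v_{k+1}\mid Z_1,\dots,Z_k,\ X_{k+1}=x].$$
We take a version of $u$ with values in $[1/(2L),4L]$. Jensen's inequality, exchangeability and (E.8) give, almost surely,
$$\widetilde P\psi(u)\le\frac s{N-k}=\frac sN+o(\tau).\tag{E.10}$$
Divergence from a product measure is at least the sum of the marginal divergences. So (E.9) implies
$$(N-k)\,\mathbb E\,\mathrm{KL}(\widetilde P\|P)=O(Lt^{3/4}).$$
By Markov's inequality, with probability $1-o(1)$,
$$\mathrm{KL}(\widetilde P\|P)\le\tau t^{-1/5}.\tag{E.11}$$
We may therefore fix a realization of $\pi$ that satisfies (E.10) and (E.11), and under which $H$ has probability at least $1/3$.

*Step 3: from batches to population constraints.* Under this $\pi$, and given their sizes, the batches are independent samples from $Q_1=u\widetilde P/\widetilde Pu$. Fix sizes for which $H$ has conditional probability at least $1/3$.

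Condition on $H$, select a batch according to $\lambda$, and list $q=\lceil\ell/5\rceil$ of its points drawn without replacement. The resulting law $R$ is exchangeable, has density at most $3r$ relative to $Q_1^q$, and satisfies $R_{n_j}(A_j)\le\beta_j$ for short $j$. By Lemma 3, its marginal $Q_2=(1+f)Q_1$ satisfies
$$Q_1f^2=O(1/\ell),\qquad Q_2^{n_j}(A_j)\le\beta_j+n_jo(\tau)\quad\text{for short }j.\tag{E.12}$$

*Step 4: the cost.* The density of $Q_2$ relative to $P$ is proportional to $u\rho$, where $\rho=(1+f)\,d\widetilde P/dP$. Squared Hellinger distance is at most the divergence, and $d\widetilde P/dQ_1\le8L^2$. Thus (E.11) and (E.12) give
$$\Delta:=P(\sqrt\rho-1)^2\le2\widetilde Pf^2+2\,\mathrm{KL}(\widetilde P\|P)=O(\tau t^{-1/5}).$$
Since $\psi(u)\le4L$, the triangle inequality in $L^2(P)$ also gives
$$\sqrt{P\psi(u)}\le\sqrt{\widetilde P\psi(u)}+\sqrt{4L\,\mathrm{KL}(\widetilde P\|P)}.$$
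Consequently $P\psi(u)\le s/N+o(\tau)$. By (E.1), $P(u-1)^2=O(L\tau)$.

The function $\rho$ may vanish, so we replace it by $\rho'=\max\{\rho,1/4\}$. Then $P(\rho'-\rho)\le\Delta$ and $P\psi(\rho')=O(\Delta)$. Writing $\rho'-1=2(\sqrt{\rho'}-1)+(\sqrt{\rho'}-1)^2$ and using Cauchy–Schwarz, we get
$$P|(u-1)(\rho'-1)|=O\big(\sqrt{L\tau\Delta}+L\Delta\big)=o(\tau).$$
Let $Q_3=u\rho'P/P(u\rho')$. By (E.1),
$$\mathrm{KL}(P\|Q_3)\le P\psi(u\rho')\le s/N+o(\tau).$$
The total variation distance between $Q_3$ and $Q_2$ is at most $8L^2\Delta=o(\tau)$. The second bound in (E.12) therefore holds for $Q_3$ as well.

Finally, put $w=ze^{-2\gamma\tau}\,dQ_3/dP$, so that $Pw\le e^{-\gamma\tau}$. For short $j$ and large $t$,
$$(wP)^{n_j}(A_j)\le e^{-\gamma\tau n_j}\{b_j+n_jo(\tau)\}\le b_j.$$
For every other $j$, we have $(wP)^{n_j}(A_j)\le e^{-\gamma\tau n_j}\le e^{-1}<b_j$. Thus $w$ is feasible, and by (E.8),
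$$I\le-P\log w\le s/N-\log z+2\gamma\tau+o(\tau)=(1+3\gamma+o(1))\tau<(1+\varepsilon)\tau.\qquad∎$$

### Completion of the proof

If $N<t$, then $NI\le N\log2<t$ everywhere, and all three claims are immediate. Otherwise, parts 1 and 2 follow from Proposition 1 applied to the events $\{\widehat\theta_n<\theta\}$ and $\{\widehat\theta_n>\theta\}$, $n\in\mathcal M$.

For part 3, Lemma 4 shows that $\Theta$ is a nonempty interval. Let $\theta_1$ lie to its right. If some $\theta\ge\theta_1$ belongs to $\widehat{\mathrm{CI}}^{\,\star}$, then the test for the single event $\{\widehat\theta_m<\theta_1\}$ accepts. By Lemma 4 and Proposition 1(b), this has probability at most $1/t$.

These acceptance events increase as $\theta_1$ decreases. Hence $\widehat{\mathrm{CI}}^{\,\star}$ has a point to the right of $\Theta$ with probability at most $1/t$. The left side is symmetric. ∎

## S.5 Proof of Theorem 3

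If $NI(\theta)\ge(1+\varepsilon)t$, Theorem 2 gives $\mathbb P(\theta\in\widehat{\mathrm{CI}}^{\,\star})\le1/t$. Otherwise $N'I(\theta)\le(1-\varepsilon^2)t$, and Theorem 1 gives $\mathbb P(\theta\notin\widehat{\mathrm{CI}})\le C_{\varepsilon^2}/t$. This proves part 1.

For part 2, write $\Theta$ as an increasing union of compact intervals. Since $\widehat{\mathrm{CI}}$ is an interval, applying the preceding bound to their endpoints gives
$$\mathbb P(\Theta\subseteq\widehat{\mathrm{CI}})\ge1-2C_{\varepsilon^2}/t.$$
Combine this with part 3 of Theorem 2, choosing $t_0=\log(1/\alpha_0)$ so that $(2+2C_{\varepsilon^2})/t_0\le\varepsilon/2$.

For part 3, take $c=\min\{1-\varepsilon,\ \varepsilon^2/(16t_0)\}$. By part 2, it suffices to treat $\alpha>\alpha_0$. Define $\Theta$ using $t_0$. Each $\theta\in\Theta$ has a feasible $w$ with $-P\log w\le2t_0/N$. The law $Q$ built from $w$ as in (E.2) has target $\theta$, and $\mathrm{KL}(P^{N'}\|Q^{N'})\le2ct_0$. Pinsker's inequality gives
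$$\mathbb P(\theta\notin\widehat{\mathrm{CI}})\le\alpha+\varepsilon/4.$$
The argument for part 2 now completes the proof. ∎

## S.6 Proof of Theorem 4

By Lemma 4, only the constraint on $A=\{\widehat\theta_m<\theta\}$ matters. The constant weight $(1+2\delta)^{-1/m}$ satisfies it. Hence
$$\iota\le\log(1+2\delta)\le\min\{2\delta,\log2\}.$$
We use the bounds $|g|\le1$ and $\operatorname{Var}h\le1/4$, together with
$$-P\log(1\pm\lambda g)\le\frac{\lambda^2Pg^2}{2(1-\lambda)}\quad(0<\lambda<1),\qquad e^x-1-x\le x^2\quad(0\le x\le2\log2).\tag{E.13}$$

*Upper bound.* Let $w$ be feasible, with $\kappa=-P\log w\le1/m$. Put $c=P\sqrt w$ and $\xi=\sqrt w-c$. Jensen's inequality gives $e^{-\kappa/2}\le c\le1$. Hence $P\xi^2\le\kappa$ and $P(\sqrt w-1)^2\le\kappa$.

Since $P\log\{w(1+\lambda g)\}\le\lambda P(wg)$, (E.13) implies
$$-P(wg)\le\inf_{0<\lambda<1}\Big\{\frac\kappa\lambda+\frac{\lambda Pg^2}{2(1-\lambda)}\Big\}=\kappa+\sqrt{2\kappa Pg^2}.$$
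The identity $2P(g\xi)=P(gw)-P\{g(\sqrt w-1)^2\}$ then gives
$$-2mP(g\xi)\le\sigma\sqrt{2m\kappa}+2m\kappa.$$
Expand
$$\Pi:=\prod_{i\le m}\sqrt{w(W_i)}=c^m+c^{m-1}\sum_{i\le m}\xi(W_i)+\Pi_2.$$
The remainder $\Pi_2$ is centered, and $\|\Pi_2\|_2\le m\kappa$ by (E.13). Feasibility gives $\mathbb E[h\Pi^2]\le1/2$, and $\Pi^2\ge2\Pi-1$. Therefore
$$\delta\le-2\mathbb E[h(\Pi-1)]\le m\kappa+\big(\sigma\sqrt{2m\kappa}+2m\kappa\big)+m\kappa.$$
Letting $m\kappa$ decrease to $\iota$ proves the upper bound. In particular, $\iota>0$.

*Lower bound.* It remains to show that $\delta\ge\sigma\sqrt{2\iota}-3\iota$. This is immediate if $\sigma\le\sqrt{2\iota}$. Otherwise, put
$$\lambda_0=\sqrt{2\iota}/\sigma,\qquad \lambda=\lambda_0(1-\lambda_0),\qquad w=1-\lambda g.$$
By (E.13), $-mP\log w\le\iota(1-\lambda_0)^2/(1-\lambda)<\iota$. Hence $w$ violates the constraint on $A$.

The terms of order at least two in $\prod_{i\le m}w(W_i)$ are centered and have $L^2$ norm at most $\lambda^2\sigma^2\le2\iota$. Thus
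$$\tfrac12<(wP)^m(A)\le\tfrac12+\delta-\lambda\sigma^2+\iota.$$
Since $\lambda\sigma^2=\sigma\sqrt{2\iota}-2\iota$, the claim follows. ∎
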